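# Critically Overfitted Kernel Mean Embeddings as a Nonparametric Bayes' Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Deconditional mean embeddings (DMEs) were proposed as a way to compute posteriors from simulations and prior samples using only second order operators. The known justifications need a deterministic simulator or two identical samples, and removing these assumptions was left open. We give necessary and sufficient conditions for an empirical DME to be a Bayes' rule for all likelihoods. The conditional mean embedding inside the DME must be *inconsistent*, with risk tending to exactly twice the Bayes risk. Its estimation noise then replaces the simulator noise that conditioning removes. The usual regularization regimes fail this test, but the required amount of overfitting can be attained. For the Gaussian kernel and a uniform proposal, in every dimension, one scalar equation in the regularization hyperparameter makes the normalized DME a Bayes' rule for every simulator. We also construct a single kernel for which the original DME is a Bayes' rule for every simulator, every atomless proposal, and every prior that the proposal dominates.

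## 1. Introduction

In many inference problems both the likelihood and the prior are available only through samples. A simulator has produced outputs $x_i$ at parameters $y_i$ drawn from a proposal, and a separate sample $\tilde y_j$ describes the prior. The task is to compute posterior expectations $\mathbb E[g(Y)\mid X=x]$ under that prior.

Hsu and Ramos (2019) introduced the DME to invert conditional means, and argued that it also solves this task. Unlike kernel Bayes' rule (KBR) (Fukumizu et al., 2013), it uses no third order tensors and inverts only positive definite matrices. They proved that it is a Bayes' rule in two cases. The first forces the features of $X$ to be a function of $Y$. In the second, the prior sample equals the proposal sample. They suggested that distinct $y_i$ should suffice empirically, and left the relaxation of their assumptions as future work.

There is a clear obstruction. The DME replaces the features of $X$ by their conditional means, so its evidence operator lacks the conditional covariance of the simulator. Estimating the conditional means more accurately cannot restore that term.

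Our first contribution shows that estimating them *less* accurately can. The noise in the first stage has covariance proportional to the missing term, and we call the proportionality factor the *gain*. Gain zero gives deconditioning and gain one gives Bayes' rule. We prove a characterization in the style of Stone (1977): a second order rule is a Bayes' rule for all likelihoods exactly when it is accurate on noiseless functions, spreads its weight over the sample, and has gain one. Distinctness of the $y_i$ is not sufficient.

Our second contribution shows that DMEs can reach gain one. For the Gaussian kernel, the length scale should be a multiple of the sample spacing and the regularization should solve an explicit equation that does not involve the simulator outputs. The main difficulty is proving that this equation has a solution in every dimension. We then give one fixed kernel that reaches gain one with no first stage tuning and no knowledge of the proposal. Proofs are in the appendices.

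## 2. Kernel Mean Embeddings

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces. The *prior* $P$ and the *proposal* $Q$ are probability measures on $\mathcal Y$, and $P$ has no atoms. A *likelihood* is any Markov kernel from $\mathcal Y$ to $\mathcal X$. We write $(X,Y)$ for a pair generated from the prior and the likelihood.

We observe iid pairs $(x_i,y_i)_{i\le n}$ generated from the proposal and the likelihood, and an independent iid sample $(\tilde y_j)_{j\le m}$ from $P$. The $y_i$ and $\tilde y_j$ together form the *design*. Limits are taken as $n\to\infty$ with $m=m_n\to\infty$, and random quantities converge in probability unless stated otherwise. The letters $g,h$ denote bounded measurable functions on $\mathcal Y$, with $\mathbf h=(h(y_i))_i$ and $\tilde{\mathbf g}=(g(\tilde y_j))_j$.

The kernels $k$ on $\mathcal X$ and $\ell$ on $\mathcal Y$ are bounded and measurable, with separable reproducing kernel Hilbert spaces and feature maps $\phi$ and $\psi$. We scale $k$ so that $k(x,x)\le1$, and write $\Phi=[\phi(x_1)\cdots\phi(x_n)]$. The conditional mean embedding (CME) is $\mu(y)=\mathbb E[\phi(X)\mid Y=y]$. Define

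$$C_{XY}g=\mathbb E[g(Y)\phi(X)],\qquad C_{XX}=\mathbb E[\phi(X)\otimes\phi(X)],\qquad C'_{XX}=\mathbb E[\mu(Y)\otimes\mu(Y)].$$

Bayes' rule uses the evidence operator $C_{XX}$, whereas deconditioning uses $C'_{XX}$. Their difference is $\mathbb E[\operatorname{Cov}(\phi(X)\mid Y)]$.

Let $Tf=\mathbb E[f(X)\mid Y=\cdot]$, as an operator between $L^2$ spaces. Its adjoint $T^*g=\mathbb E[g(Y)\mid X=\cdot]$ is the posterior expectation. The regularized posterior expectation is

$$f_\epsilon=(C_{XX}+\epsilon I)^{-1}C_{XY}g .$$

If $\mathcal H_k$ is dense in $L^2(\mathbb P_X)$, then $f_\epsilon\to T^*g$ in $L^2$ as $\epsilon\to0$.

Finally, put $L=(\ell(y_i,y_{i'}))$, $\tilde L=(\ell(y_i,\tilde y_j))$ and $\boldsymbol\ell(y)=(\ell(y_i,y))_i$. The empirical CME is $\hat\mu(y)=\Phi a(y)$, where $a(y)=(L+n\lambda I)^{-1}\boldsymbol\ell(y)$. The vectors $a(\tilde y_j)$ are the columns of

$$A=(L+n\lambda I)^{-1}\tilde L .$$

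For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## 3. Second Order Rules

We work with a class of estimators that contains the DME for every choice of hyperparameters based on the design.

**Definition 3.1 (Second Order Rule).** A second order rule assigns to each design a positive semidefinite $n\times n$ matrix $M$ and, for each $g$, a vector $w(g)\in\mathbb R^n$. Its estimator is

$$\bar f=(\Phi M\Phi^T+\epsilon I)^{-1}\Phi\,w(g).$$

The *DME* is the rule

$$M=AA^T/m,\qquad w(g)=A\tilde{\mathbf g}/m .$$

The *normalized DME* divides these by $\hat\alpha=\|A^T\mathbf 1\|^2/m$ and $\hat\beta=\mathbf 1^TA\mathbf 1/m$ respectively, and is zero if $\hat\beta=0$. Importance weighted KBR (Xu et al., 2022) has $M$ diagonal and $w(g)=M\mathbf g$.

**Definition 3.2 (Bayes' Rule).** A rule is a Bayes' rule for a likelihood and a kernel $k$ if $\|\bar f-f_\epsilon\|_k\to0$ for every $g$ and every $\epsilon>0$.

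Three properties of the weights decide whether this holds.

**Definition 3.3 (Accuracy, Dispersion and Gain).** Each of the following is required for all $g$ and $h$.

- A rule is *accurate* if $\mathbf h^Tw(g)\to\int hg\,dP$ and $\mathbf h^TM\mathbf h\to\int h^2dP$.
- It is *dispersed* if $\|M\|\to0$ and $\|w(g)\|\to0$.
- It has *gain* $\rho\ge0$ if $\sum_iM_{ii}h(y_i)\to\rho\int h\,dP$.

For the DME, $\operatorname{tr}M$ is the average of $\|a(\tilde y_j)\|^2$. This is the factor by which the first stage multiplies the variance of independent noise.

One further property is used only to pass from finite to infinite dimensional features.

**Definition 3.4 (Stability).** A rule is *stable* if the following holds for every $g$, every $\eta>0$, and every uniformly bounded sequence $u_r$ of measurable maps from $\mathcal Y$ to a separable Hilbert space that tends to zero pointwise:

$$\lim_{r\to\infty}\limsup_{n\to\infty}\ \Pr\Big(\sum_{i,i'}M_{ii'}\langle u_r(y_i),u_r(y_{i'})\rangle+\Big\|\sum_iw_i(g)u_r(y_i)\Big\|>\eta\Big)=0 .$$

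For the DME, the square of the second term is at most $\|g\|_\infty^2$ times the first. Summing over coordinates then shows that stability follows from a Stone-type bound $\mathbb E[\mathbf h^TM\mathbf h]\le C\int h^2dQ$.

## 4. Nonparametric Bayes' Rule

We first identify what a rule with a given gain computes.

**Theorem 4.1.** Let a rule be accurate and dispersed, with gain $\rho$. Suppose that $\mathcal H_k$ is finite dimensional or that the rule is stable. Then, for every likelihood,

$$\Phi M\Phi^T\to\rho\,C_{XX}+(1-\rho)\,C'_{XX}$$

in Hilbert–Schmidt norm, and $\Phi w(g)\to C_{XY}g$. Consequently $\bar f$ converges in $\mathcal H_k$ to

$$f_{\rho,\epsilon}=\operatorname*{argmin}_{f\in\mathcal H_k}\ \mathbb E\big[(g-Tf)^2(Y)\big]+\rho\,\mathbb E\big[\operatorname{Var}(f(X)\mid Y)\big]+\epsilon\|f\|_k^2 .$$

At $\rho=0$ this is the deconditioning loss. At $\rho=1$ the first two terms add up to $\mathbb E(g(Y)-f(X))^2$, so $f_{1,\epsilon}=f_\epsilon$. The next theorem shows that there is no other way to obtain a Bayes' rule.

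**Theorem 4.2 (Characterization).** For any second order rule, the following are equivalent.

1. It is a Bayes' rule for every likelihood on $\mathcal X=\{-1,1\}$ with $k(x,x')=(1+xx')/2$.
2. It is accurate, dispersed, and has gain one.
3. It is a Bayes' rule for every $\mathcal X$, every likelihood, and every $k$ with finite dimensional $\mathcal H_k$.

For stable rules, the restriction on the dimension in (3) can be dropped.

For the DME, gain one is a statement about the risk of the first stage. This remains true when the hyperparameters are tuned on the simulator outputs.

**Theorem 4.3 (Factor of Two).** Fix a likelihood and a finite dimensional $\mathcal H_k$ spanned by the vectors $C_{XY}g$. Let $\ell$ and $\lambda$ depend on all the data in any way. If the DME is a Bayes' rule for this likelihood, then for every $f\in\mathcal H_k$,

$$\frac1m\sum_{j=1}^m\langle f,\hat\mu(\tilde y_j)-\mu(\tilde y_j)\rangle^2\to\mathbb E\big[\operatorname{Var}(f(X)\mid Y)\big].$$

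The left side is the excess risk of the empirical CME for predicting $f(X)$, and the right side is the Bayes risk. Consequently, in this setting, any tuning method that makes the CME consistent prevents the DME from being a Bayes' rule, unless the features are noiseless.

Other gains lead to an error that persists as $\epsilon\to0$.

**Theorem 4.4.** Let $\mathcal H_k$ be dense in $L^2(\mathbb P_X)$ and let $\rho>0$. As $\epsilon\to0$,

$$f_{\rho,\epsilon}\to\big(\rho I+(1-\rho)T^*T\big)^{-1}T^*g\quad\text{in }L^2(\mathbb P_X).$$

This limit equals $T^*g$ for all $g$ if and only if $\rho=1$ or $TT^*T=T$. For $\rho\ge1$ it is the expectation of $g$ after one posterior draw followed by a geometric number of Gibbs sweeps $y\to x\to y$, with mean $\rho-1$.

For example, take a standard bivariate normal pair with correlation $r\neq0$, and apply the limiting operator to $g(y)=y$. The result is $rx/(\rho+(1-\rho)r^2)$. As $\rho\to0$ this tends to the maximum likelihood estimate $x/r$, which ignores the prior. At $\rho=1$ it is the posterior mean. As $\rho\to\infty$ it tends to the prior mean, if $|r|<1$.

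## 5. Critically Overfitted Embeddings

### 5.1. Standard Hyperparameters

Two natural choices have the wrong gain.

**Theorem 5.1.** Let $P\ll Q$.

1. If $\ell$ is fixed and $n\lambda$ is bounded away from zero, the DME has gain $0$.
2. If $\mathcal Y=\mathbb R$, $Q$ has a density, $\ell(y,y')=e^{-|y-y'|}$ and $\lambda=0$, the DME is stable, accurate and dispersed, with gain $2/3$.

In both cases there is a binary likelihood for which the DME is not a Bayes' rule.

Part 1 includes the choice $\lambda=\sigma^2/n$ that arises from a task transformed Gaussian process with fixed hyperparameters. Part 2 shows that distinct $y_i$ are not enough even without regularization.

### 5.2. Calibrating the Gaussian Kernel

In this subsection $Q$ is uniform on $[0,1]^d$ and $P$ has a bounded density on this cube. Let $\kappa$ be a continuous, nonnegative, integrable, positive definite function on $\mathbb R^d$ with $\kappa(0)=1$. We take

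$$\ell(y,y')=\kappa\big((y-y')/b\big),\qquad nb^d\to\tau\in(0,\infty),\qquad s=n\lambda .$$

The normalized DME has $\operatorname{tr}M=1$ exactly when

$$\|A\|_F^2=\|A^T\mathbf 1\|^2. \tag{5.1}$$

Equivalently, the off-diagonal entries of $AA^T$ sum to zero. This single equation suffices.

**Theorem 5.2 (Calibration Gives Bayes' Rule).** Fix $0<s_0<s_1$. Let $\hat s\in[s_0,s_1]$ be a function of the design that solves (5.1) with probability tending to one. Then the normalized DME with $n\lambda=\hat s$ is a Bayes' rule for every likelihood and every $k$.

The likelihood need not have a density or be continuous in $y$. It remains to show that the kernel can overfit enough to satisfy (5.1).

**Theorem 5.3 (Calibration Is Possible).** Let $\kappa(u)=e^{-|u|^2/2}$. For every $d\ge1$ there are arbitrarily large $\tau$, each with an interval $[s_0,s_1]$, such that (5.1) has a solution in that interval with probability tending to one. At any such solution, $\hat\alpha$ and $\hat\beta$ equal $1+O(\tau^{-1/2})+o_P(1)$.

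Normalization is therefore a small correction, and the substantive change is the choice of $\lambda$.

### 5.3. One Kernel for All Proposals

When the proposal is unknown, gain one can be built into the kernel. Fix a measurable injection $\iota:\mathcal Y\to(0,1)$. A dyadic rational $t\in(0,1)$ has *level* $|t|_*=j$ if it is an odd multiple of $2^{-j}$. Define

$$F(y)=1+\sum_{\text{dyadic }t\le\iota(y)}2^{-|t|_*^2},\qquad \ell_\star(y,y')=\min\{F(y),F(y')\}.$$

**Theorem 5.4 (Universal Bayes' Rule).** Let $Q$ have no atoms and let $P\ll Q$. The DME with kernel $\ell_\star$ and $\lambda=0$ is a Bayes' rule for every likelihood and every $k$.

Suppose also that $dP/dQ\le B$. Suppose that $\mu(y)$ and $\Gamma(y)=\mathbb E[\phi(X)\otimes\phi(X)\mid Y=y]$ are Hölder functions of $\iota(y)$, with exponent $\nu\le1$ and constant $H$, using the Hilbert–Schmidt norm for $\Gamma$. Then for $|g|\le1$ and $\epsilon\le1$,

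$$\mathbb E\|\bar f-f_\epsilon\|_k\le C\epsilon^{-3/2}\big(m^{-1/2}+Bn^{-1/2}+BHn^{-\nu}\big),$$

where $C$ is an absolute constant.

The condition $P\ll Q$ is necessary. This follows by applying the gain condition in Theorem 4.2 to the indicator of a $Q$-null set.

## 6. Related Work

Chau et al. (2021) prove convergence rates for the empirical deconditional operator under a reconstruction loss. The DME estimator also coincides with kernel instrumental variable regression (Singh et al., 2019; Meunier et al., 2024). These analyses use a consistent first stage and target the solution of $Tf=g$. Consistency for the posterior is known for KBR and its importance weighted form under smoothness assumptions (Fukumizu et al., 2013; Xu et al., 2022). Those methods estimate $C_{XX}$ directly. We know of no earlier theorem in which a DME converges to the posterior for general stochastic simulators and an independent prior sample.

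The mechanism has parametric precedents. First stage noise biases instrumental variable estimators when instruments are numerous (Bekker, 1994; Angrist and Krueger, 1995). The losses in Theorem 4.1 have the form used by $k$-class estimators (Nagar, 1959) and anchor regression (Rothenhäusler et al., 2021). Constrained kriging (Cressie, 1993) matches the variance of a predictor to that of its target.

The factor of two is that of the nearest neighbor rule (Cover and Hart, 1967). Nakkiran and Bansal (2020) observed more broadly that interpolating classifiers can behave like samplers. Theorem 5.4 works because interpolation with $\ell_\star$ approaches a matching estimator, and matching is an established correction for covariate shift (Abadie and Imbens, 2006; Portier et al., 2024). Theorem 5.2 works differently, through cancellation among signed weights.

Mallinar et al. (2022) and Medvedev et al. (2024) study overfitting of Gaussian kernels using risk predictions based on a Gaussian design ansatz. Beaglehole et al. (2023) prove inconsistency of ridgeless regression for periodic kernels. Theorem 5.3 needs more than inconsistency: the gain must exceed one, at a positive ridge and under an iid design. Our proof combines the leave-one-out formulas of Dubrule (1983) with a modulation argument.

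## 7. Application to Likelihood-Free Inference

In likelihood-free inference the user chooses the proposal, so it can be taken uniform in suitable coordinates. Theorem 5.2 then gives the following procedure, where $K=(k(x_i,x_{i'}))$ and $\mathbf k(x)=(k(x_i,x))_i$.

**Algorithm 1: Calibrated DME**

1. Draw $y_1,\dots,y_n$ uniformly from $[0,1]^d$, and $\tilde y_1,\dots,\tilde y_m$ from the prior.
2. Set $b=(\tau/n)^{1/d}$ and solve (5.1) for $s\in[s_0,s_1]$.
3. Simulate $x_i$ at each $y_i$.
4. Return $\bar f(x)=(\hat\alpha/\hat\beta)\,\tilde{\mathbf g}^T\big[A^TKA+m\hat\alpha\epsilon I\big]^{-1}A^T\mathbf k(x)$.

Step 2 needs one eigendecomposition of $L$ and a scalar root search. Whether a root exists for a given $\tau$ can be checked before any simulation is run.

## 8. Conclusion

Deconditioning and Bayes' rule are two limits of the same estimator, selected by the gain of its first stage. A consistent first stage gives deconditioning, while Bayes' rule requires twice the Bayes risk. Our general statements hold for each fixed $\epsilon$, and hence along sequences $\epsilon_n\to0$ that decrease slowly enough for the given model. Only Theorem 5.4 supplies a rate. Rates for the calibrated Gaussian kernel and explicit admissible values of $\tau$ are left for future work.

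## A. Supporting Proofs for Section 4

**Proof of Theorem 4.1.** Write $\Phi=U+\Xi$, where $U$ has columns $\mu(y_i)$. Given the design, the columns $\xi_i$ of $\Xi$ are independent and centered, with $\|\xi_i\|\le2$ and covariance $V(y_i)$, where $V(y)=\operatorname{Cov}(\phi(X)\mid Y=y)$. Let $\mathbb E'$ denote expectation given the design.

*Signal.* In finite dimension, accuracy and polarization give

$$UMU^T\to C'_{XX},\qquad Uw(g)\to C_{XY}g .$$

In infinite dimension, let $\Pi_r$ project onto the first $r$ vectors of an orthonormal basis. The same argument applies to $\Pi_r\mu$. Stability, applied to $(I-\Pi_r)\mu$, makes $\|(I-\Pi_r)UM^{1/2}\|_{HS}$ and $\|(I-\Pi_r)Uw(g)\|$ small in probability for large $r$. Both limits follow, and $\operatorname{tr}(UMU^T)=O_P(1)$.

*Linear noise terms.* By independence and dispersion,

$$\mathbb E'\|UM\Xi^T\|_{HS}^2\le4\|M\|\operatorname{tr}(UMU^T)\to0,\qquad \mathbb E'\|\Xi w(g)\|^2\le4\|w(g)\|^2\to0 .$$

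*Quadratic noise term.* After centering, the tensors $\xi_i\otimes\xi_{i'}$ for different unordered pairs $\{i,i'\}$ are orthogonal. Hence

$$\mathbb E'\Big\|\Xi M\Xi^T-\sum_iM_{ii}V(y_i)\Big\|_{HS}^2\le C\|M\|_F^2\le C\|M\|\operatorname{tr}M\to0 . \tag{A.1}$$

Approximate $V$ in $L^1(P)$ by a simple function $V'$. Apply the gain condition to the indicators that make up $V'$, and to the scalar function $\|V-V'\|_{HS}$. Since $M_{ii}\ge0$, this gives

$$\sum_iM_{ii}V(y_i)\to\rho\int V\,dP=\rho\,(C_{XX}-C'_{XX}).$$

Adding the terms proves the operator limits. The map $C\mapsto(C+\epsilon I)^{-1}$ is continuous on positive operators, so $\bar f$ converges. Its limit solves the normal equation of the stated loss. ∎

**Lemma A.1.** Let $\mathcal H_k$ be finite dimensional and spanned by the vectors $C_{XY}g$. If $\bar f\to f_\epsilon$ for all $g$ and $\epsilon$, then $\Phi M\Phi^T\to C_{XX}$ and $\Phi w(g)\to C_{XY}g$. Here $M$ and $w$ may depend on all the data.

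*Proof.* Choose $g_1,\dots,g_p$ so that the square matrix $J$ with columns $C_{XY}g_l$ is invertible. Let $F_\epsilon$ have the corresponding estimators as columns, and put $E=\Phi M\Phi^T$. Since $(E+I)F_1=(E+2I)F_2$,

$$E(F_1-F_2)=2F_2-F_1 .$$

The matrix $F_1-F_2$ converges to $(C_{XX}+I)^{-1}(C_{XX}+2I)^{-1}J$, which is invertible. The limits satisfy the same identity with $C_{XX}$ in place of $E$, so $E\to C_{XX}$. Then $\Phi w(g)=(E+\epsilon I)\bar f\to C_{XY}g$. ∎

**Proof of Theorem 4.2.** Theorem 4.1 gives (2)⇒(3) and the last assertion, and (3)⇒(1) is immediate. Assume (1).

A binary likelihood is specified by $h(y)=\mathbb E[X\mid Y=y]\in[-1,1]$, and its features are $(1,x)/\sqrt2$. If $h$ is not $P$-a.s. constant, Lemma A.1 applies. With $\mathbf x=(x_i)_i$, it gives

$$\mathbf 1^TM\mathbf 1\to1,\quad \mathbf 1^TM\mathbf x\to\int h\,dP,\quad \mathbf x^TM\mathbf x\to1,\quad \mathbf x^Tw(g)\to\int hg\,dP. \tag{A.2}$$

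*Gain.* Let $0<P(S)<1$, and let $\mathbf e=(1_{S^c}(y_i))_i$. The deterministic likelihood $h=1_{S^c}-1_S$ has $\mathbf e=(\mathbf 1+\mathbf x)/2$, so (A.2) gives $\mathbf e^TM\mathbf e\to P(S^c)$.

Next take $h=1_{S^c}$. The $x_i$ with $y_i\in S$ are now independent uniform signs. Given the design, $Z=\mathbf x^TM\mathbf x-1$ is a polynomial of degree at most two in these signs. Bonami's lemma (O'Donnell, 2014, Chapter 9) states that $\mathbb E'Z^4\le81(\mathbb E'Z^2)^2$. By the Paley–Zygmund inequality, $Z^2\ge\mathbb E'Z^2/2$ with conditional probability at least $1/324$. Since $Z\to0$, it follows that $\mathbb E'Z^2\to0$.

The constant coefficient of $Z$ is $\mathbf e^TM\mathbf e+\sum_{y_i\in S}M_{ii}-1$, and its quadratic coefficients are $2M_{ii'}$. By Parseval's identity, and the same argument for $\mathbf x^Tw(g)-\int hg\,dP$,

$$\sum_{y_i\in S}M_{ii}\to P(S),\qquad \sum_{\substack{i\ne i'\\ y_i,y_{i'}\in S}}M_{ii'}^2\to0,\qquad \sum_{y_i\in S}w_i(g)^2\to0. \tag{A.3}$$

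Since $P$ has no atoms, a $P$-null set lies in sets of arbitrarily small positive measure. Since $M_{ii}\ge0$, the first limit therefore extends to null sets, and by complementation to all sets. Uniform approximation by simple functions gives gain one.

*Dispersion.* Applying (A.3) to $S$ and $S^c$ gives $\|w(g)\|\to0$. Partitioning $\mathcal Y$ into finitely many sets of small $P$-measure gives $\max_iM_{ii}\to0$. By (A.3), the diagonal blocks of $M$ corresponding to $S$ and $S^c$ then tend to zero in operator norm. As $M$ is positive semidefinite, $\|M\|$ is at most the sum of these two norms.

*Accuracy.* Let $|h|\le1$ be not $P$-a.s. constant, and write $\mathbf x=\mathbf h+\xi$. The scalar form of (A.1) and gain one give $\xi^TM\xi\to\int(1-h^2)\,dP$. Hence

$$\mathbf h^TM\mathbf h\le2\mathbf x^TM\mathbf x+2\xi^TM\xi=O_P(1).$$

The conditional variances of $\mathbf h^TM\xi$ and $\xi^Tw(g)$ are at most $\|M\|\,\mathbf h^TM\mathbf h$ and $\|w(g)\|^2$, so both terms tend to zero. Now (A.2) gives both accuracy limits for $h$, and by scaling for its multiples. If $h$ is $P$-a.s. constant, apply this to $h+u$, $h-u$ and $u$ for a nonconstant $u$, and use linearity and the parallelogram law. ∎

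**Proof of Theorem 4.3.** The average in the statement equals

$$\langle f,\Phi M\Phi^Tf\rangle-2\langle f,\Phi w(Tf)\rangle+\frac1m\sum_j(Tf)^2(\tilde y_j).$$

By Lemma A.1 it converges to $\mathbb Ef(X)^2-\mathbb E(Tf)^2(Y)$, which is the expected conditional variance. ∎

**Proof of Theorem 4.4.** Put $N=\rho I+(1-\rho)T^*T$. Since $0\preceq T^*T\preceq I$, we have $N\succeq\min(\rho,1)I$. Up to a constant, the loss of Theorem 4.1 is

$$\langle f-f_*,N(f-f_*)\rangle_{L^2}+\epsilon\|f\|_k^2,\qquad f_*=N^{-1}T^*g .$$

By density its minimum tends to zero with $\epsilon$, so $f_{\rho,\epsilon}\to f_*$.

The identity $NT^*=T^*$ is equivalent to $(1-\rho)(T^*TT^*-T^*)=0$. For $\rho\ge1$, the Neumann series gives

$$N^{-1}T^*=\sum_{j\ge0}\rho^{-1}(1-\rho^{-1})^j\,T^*(TT^*)^j .$$

The operator $TT^*$ is one Gibbs sweep, and the coefficients form a geometric distribution with mean $\rho-1$. ∎

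## B. Supporting Proofs for Section 5.1

On the real line, let $y_j^-<y_j^+$ be the proposal points adjacent to $\tilde y_j$. Expressions involving a missing neighbor are read as zero. The next lemma is a version of Stone's lemma.

**Lemma B.1.** Let $Q$ be atomless on $\mathbb R$ and let $P\ll Q$. The following tend to zero:

1. the probability that $\tilde y_1$ lacks a neighbor on one side;
2. the probability that $\tilde y_1$ and $\tilde y_2$ share a neighbor;
3. $\mathbb E\|u(y_1^\pm)-u(\tilde y_1)\|$, for every bounded measurable $u$ with values in a separable Hilbert space.

If $dP/dQ\le B$, the first two are at most $2B/n$ and $4B^2/n$. If also $Q$ is carried by $(0,1)$ and $u$ is $\nu$-Hölder with constant $H$, the third is at most $BHn^{-\nu}$.

*Proof.* By an increasing change of variable we may work in $(0,1)$. First let $P=Q$, so that all points are exchangeable. The first event requires an extreme rank, and the second requires two ranks that differ by at most two. This gives their bounds.

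The gaps sum to at most one, so $\mathbb E|y_1^\pm-\tilde y_1|\le1/n$. Jensen's inequality gives the Hölder bound. Each point is the right neighbor of at most one point, and likewise on the left. Hence $\mathbb Ev(y_1^\pm)\le\int v\,dQ$ for $v\ge0$. Approximating $u$ in $L^1(Q)$ by Lipschitz functions proves (3).

For general $P$, insert the factor $dP/dQ$ at each prior point involved. This gives the bounds with $B$. Truncating $dP/dQ$ gives the limits, since the integrands are bounded. ∎

**Proof of Theorem 5.1.** *Part 1.* The norm $\|a(y)\|$ decreases with $s=n\lambda$, so we may take $s$ fixed. The vector $a(y)$ minimizes

$$\Big\|\psi(y)-\sum_ia_i\psi(y_i)\Big\|^2+s\|a\|^2 .$$

For $Q$-almost every $y$, and hence for $P$-almost every $y$, the feature $\psi(y)$ lies in the support of the law of $\psi(y_1)$. For any $r$ and $\eta>0$, the sample then eventually contains $r$ features within $\eta$ of $\psi(y)$. Equal weights on these show that $s\|a(y)\|^2\le\eta^2+s/r$. Also $s\|a(y)\|^2\le\ell(y,y)$. Bounded convergence gives $\mathbb E\operatorname{tr}M\to0$.

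*Part 2.* The kernel is the covariance of a Markov process. Between adjacent sample points $u<v$, the only nonzero weights are

$$\frac{\sinh(v-y)}{\sinh(v-u)}\qquad\text{and}\qquad\frac{\sinh(y-u)}{\sinh(v-u)} .$$

Outside the sample range there is a single weight in $(0,1]$. The weights are nonnegative, and their sum is at most one and tends to one. By Lemma B.1, $\sum_ia_i(\tilde y_1)z(y_i)-z(\tilde y_1)\to0$ in mean square for every bounded Hilbert-valued $z$. This gives accuracy and stability.

Next, $\mathbb E\|M\|_F^2$ is at most $1/m$ plus the probability of a shared neighbor. Also $\|w(g)\|^2\le\|M\|\|g\|_\infty^2$. This gives dispersion.

Lemma B.1 further gives

$$\sum_iM_{ii}h(y_i)=\frac1m\sum_j\|a(\tilde y_j)\|^2h(\tilde y_j)+o_P(1).$$

Let $q$ be the density of $Q$, and let $y$ be a Lebesgue point with $q(y)>0$. The two gaps around $y$, multiplied by $nq(y)$, converge to independent standard exponentials. The limits at two distinct such points are independent. Thus $\|a(y)\|^2$ converges in law to $U^2+(1-U)^2$ with $U$ uniform on $[0,1]$, and this has mean $2/3$. Bounded convergence and Chebyshev's inequality give gain $2/3$.

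The last assertion follows from Theorem 4.2. ∎

## C. Supporting Proofs for Section 5.2

Let $B$ bound the density of $P$, and put $G=(L+sI)^{-1}$ and $D_i=\sum_{i'}L_{ii'}$. The Fourier transform of $\kappa$ lies between $0$ and $\|\kappa\|_1$. By Plancherel's theorem, for any vector $z$ depending only on $y_1,\dots,y_n$,

$$\mathbb E\big[m^{-1}\|\tilde L^Tz\|^2\mid y_1,\dots,y_n\big]\le B\int_{\mathbb R^d}(z^T\boldsymbol\ell(y))^2dy\le B\,b^d\|\kappa\|_1\,z^TLz . \tag{C.1}$$

As in Appendix B, $\|a(y)\|^2\le1/s$.

**Lemma C.1.** There are continuous functions $\alpha,\beta,\rho$ of $s>0$, depending only on $\kappa$ and $\tau$, such that for all $g,h$,

$$\frac{\mathbf h^TA\tilde{\mathbf g}}m\to\beta\int hg\,dP,\qquad \frac{\|A^T\mathbf h\|^2}m\to\alpha\int h^2dP,\qquad \frac1m\sum_{i,j}A_{ij}^2h(y_i)\to\rho\int h\,dP .$$

The convergence holds in mean for each $s$, and in probability uniformly on compact intervals of $s$. With $c=\tau\|\kappa\|_1$,

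$$\beta^2\le\alpha\le\beta\le1,\qquad \beta\ge\frac c{1+c+s},\qquad \rho\le\frac c{s^2}. \tag{C.2}$$

*Proof. Step 1: polynomials.* First replace $G$ by $\chi(L)$ for a polynomial $\chi$. Expand each statistic and group equal indices. The result is a finite linear combination of sums

$$\frac1m\sum_j\ \sum_{i_1,\dots,i_r\text{ distinct}}W(\tilde y_j,y_{i_1},\dots,y_{i_r}).$$

Here $W$ is a product of kernel values along the edges of a connected multigraph, multiplied by test functions at some vertices.

To find the mean, substitute $y_{i_l}=\tilde y_j+bu_l$. The product of kernel values is integrable in $(u_1,\dots,u_r)$, because it is bounded by the product over a spanning tree. Translations are continuous in $L^1$. The mean therefore converges to $\tau^r$ times the integral of that product, times the $P$-integral of the product of the test functions.

For the variance, two summands with no common index are independent. Pairs with the same $j$ contribute $O(1/m)$. Pairs with different $j$ and a common proposal index form a connected graph containing two prior points, and contribute $O(b^d)$. So all three limits hold in mean for $\chi(L)$.

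*Step 2: approximation.* Consider the stationary random walk with transition probabilities $L_{ii'}/D_i$. For $r\ge1$, the ratio $\mathbf 1^TL^r\mathbf 1/\sum_iD_i$ is the expected product of $D$ over $r-1$ consecutive states. Hölder's inequality gives $\mathbf 1^TL^r\mathbf 1\le\sum_iD_i^r$. Hence

$$\frac1n\mathbb E\,\mathbf 1^Te^{3L}\mathbf 1\le\mathbb Ee^{3D_1}\le e^3\big(1+e^3b^d\|\kappa\|_1\big)^n=O(1).$$

Every bounded continuous function on $[0,\infty)$ can be approximated by polynomials in the norm $\sup_te^{-t}|\cdot|$. This is Bernstein's weighted approximation theorem (see Lubinsky, 2007). Choose $\chi$ with $|(t+s)^{-1}-\chi(t)|\le\eta e^t$, and put $R=G-\chi(L)$. Then $RLR\preceq\eta^2e^{3L}$. The entries of $e^{3L}$ are nonnegative, so (C.1) gives

$$\mathbb E\,m^{-1}\|\tilde L^TR\mathbf h\|^2\le C\eta^2\|h\|_\infty^2,\qquad \mathbb E\,m^{-1}\|R\tilde L\|_F^2\le C\eta^2 .$$

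The same quantities with $G$ in place of $R$ are bounded, again by (C.1). By Cauchy–Schwarz, each statistic is within $O(\eta)$ in mean of its polynomial version, uniformly in $n$. Letting $\eta\to0$ proves the limits.

*Step 3: uniformity.* We have $\partial_sA=-G^2\tilde L$. On an interval $[s_0,s_1]$, (C.1) gives

$$\mathbb E\,m^{-1}\big(\|A^T\mathbf h\|^2+\|\partial_sA^T\mathbf h\|^2\big)\le C\int h^2dQ,\qquad \mathbb E\,m^{-1}\big(\|A\|_F^2+\|\partial_sA\|_F^2\big)\le C .$$

Integrating in $s$ shows that $m^{-1/2}A^T\mathbf h$ and $m^{-1/2}A$ are $\tfrac12$-Hölder in $s$, with constants bounded in $L^2$. This gives uniform convergence and continuity of the limits. It also gives

$$\mathbb E\sup_{s\in[s_0,s_1]}m^{-1}\|A^T\mathbf h\|^2\le C\int h^2dQ . \tag{C.3}$$

*Step 4: bounds.* Take $P=Q$ and $g=h=1$. We have $\int\ell(y_i,y)\,dQ(y)=b^d(\|\kappa\|_1-e_i)$, where the boundary error satisfies $\mathbb Ee_i^2\to0$. Since $\|G\mathbf 1\|\le\sqrt n/s$,

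$$\beta=\lim\frac cn\,\mathbb E\,\mathbf 1^TG\mathbf 1 .$$

Now $\mathbf 1^TG\mathbf 1\ge n^2/\mathbf 1^T(L+sI)\mathbf 1$, and Jensen's inequality gives the lower bound on $\beta$. Since $GLG\preceq G$, (C.1) with $B=1$ gives $\alpha\le\beta$. Cauchy–Schwarz gives $\beta^2\le\alpha$, so $\beta\le1$. Finally, $\|a(y)\|\le\|\boldsymbol\ell(y)\|/s$ and $\kappa^2\le\kappa$ give $\rho\le c/s^2$. ∎

**Proof of Theorem 5.2.** By (C.2), $\alpha$ and $\beta$ are bounded away from zero on $[s_0,s_1]$. Lemma C.1 holds uniformly, so it applies at $\hat s$. Dividing its first two limits by $\hat\beta$ and $\hat\alpha$ gives accuracy. Equation (5.1) gives $\rho(\hat s)-\alpha(\hat s)\to0$, so the third limit gives gain one. Stability follows from (C.3) by summing over coordinates.

For dispersion, $\|A\|$ decreases in $s$, so it suffices to consider $s_0$. There (C.1) gives

$$\mathbb E\|A^TA/m\|_F^2\le\frac1{ms_0^2}+\mathbb E\langle a(\tilde y_1),a(\tilde y_2)\rangle^2\le\frac1{ms_0^2}+\frac{Bb^d\|\kappa\|_1}{s_0^2}\to0 .$$

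Thus $\|A\|^2/m\to0$, which implies both dispersion conditions. Theorem 4.1 completes the proof. ∎

The next lemma is the main step toward Theorem 5.3. As the sample becomes denser, the Gaussian process predictive variance falls very fast. We show that no single sample point can account for much of this fall, and deduce that the weights must have a large norm.

**Lemma C.2.** Let $\kappa(u)=e^{-|u|^2/2}$. There is $c_d>0$ such that, for every sufficiently large integer $r$, some $\tau\in[r^{1/8},r^{d+1}]$ satisfies

$$\rho(\tau,e^{-r})\ge c_d\,\frac{\sqrt r}{\log r}.$$

*Proof.* Put $s=e^{-r}$, let $1/b$ be an integer, and let $y_0,y_1,\dots$ be iid uniform. In Steps 1 to 4, $n$ varies while $b$ is fixed, and "large $r$" depends only on $d$.

Let $L_+$ be the Gram matrix of $y_0,\dots,y_n$, and put $\Lambda=(L_++sI)^{-1}$. Define

$$V_n=\min\{z^T(L_++sI)z:\ z_0=1\}=1/\Lambda_{00}\in[s,1+s].$$

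The minimizer is $z=(1,-a(y_0))$, and its entries are $z_i=\Lambda_{0i}/\Lambda_{00}$. Put

$$\rho_n=\mathbb E\|a(y_0)\|^2,\qquad n_0=\lceil r^{1/8}b^{-d}\rceil,\qquad n_1=r^{d+1}b^{-d}.$$

*Step 1: deleting one point.* Let $V^{(i)}$ be the minimum under the extra constraint $z_i=0$. By the Schur complement formula,

$$\Delta_i:=\log\frac{V^{(i)}}{V_n}=-\log(1-t_i),\qquad t_i=\frac{\Lambda_{0i}^2}{\Lambda_{00}\Lambda_{ii}} .$$

We have $2t_i\le\Lambda_{0i}^2/\Lambda_{00}^2+\Lambda_{0i}^2/\Lambda_{ii}^2$. Exchangeability therefore gives

$$\mathbb E\sum_{i=1}^nt_i\le\rho_n,\qquad \mathbb E\sum_{i=1}^n\Delta_i=n\big(\mathbb E\log V_{n-1}-\mathbb E\log V_n\big). \tag{C.4}$$

We also use three deterministic bounds:

$$\Delta_i\le(1+\Delta_i)t_i,\qquad \Delta_i\le r+1,\qquad \sum_it_i\le2/s. \tag{C.5}$$

The first is the inequality $(1+\Delta)e^{-\Delta}\le1$. The second follows from the range of $V$. The third uses $\Lambda_{ii}\ge1/2$ and $\Lambda^2\preceq\Lambda/s$.

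*Step 2: a deletion has small cost.* Let $n\le n_1$ and $u_l=(y_l-y_0)/b$. Define

$$\hat z(\xi)=\sum_lz_le^{\mathrm i\xi\cdot u_l},\qquad z^\omega_l=z_le^{\mathrm i\omega\cdot u_l},\qquad Z=|z|^TL_+|z|,$$

where $|z|$ is taken entrywise. With $\gamma$ the standard Gaussian measure on $\mathbb R^d$, every $\omega$ satisfies

$$(z^\omega)^*L_+z^\omega=e^{-|\omega|^2/2}\int|\hat z(\xi)|^2e^{\omega\cdot\xi}\,d\gamma(\xi)\le Z . \tag{C.6}$$

Let $|\omega|\le1$ and $p=\sqrt r$. Apply Hölder's inequality for the measure $|\hat z|^2d\gamma$, whose mass is at most $V_n$, and then apply (C.6) at $p\omega$. On the event $Z\le s^{-4}$ this gives

$$(z^\omega)^*L_+z^\omega\le V_n^{1-1/p}\big(e^{p^2/2}Z\big)^{1/p}\le V_n\,e^{5.5\sqrt r}.$$

Also $s\|z^\omega\|^2=s\|z\|^2\le V_n$.

Put $\theta=r^{-(d+3)}$. If $|u_i|\ge\theta$, choose $|\omega|\le1$ with $\omega\cdot u_i=\theta$. The vector

$$\operatorname{Re}\ \frac{z^\omega-e^{\mathrm i\theta}z}{1-e^{\mathrm i\theta}}$$

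has entry $1$ at index $0$ and entry $0$ at index $i$. Since $|1-e^{\mathrm i\theta}|\ge\theta/2$, the triangle inequality gives $V^{(i)}\le24\,\theta^{-2}e^{5.5\sqrt r}V_n$. So for large $r$,

$$1+\Delta_i\le6\sqrt r\qquad\text{whenever }Z\le s^{-4}\text{ and }|u_i|\ge\theta .$$

Two exceptional cases remain. The expected number of $i\ge1$ with $|u_i|<\theta$ is at most $r^{d+1}(2\theta)^d\le2^dr^{-2}$. By (C.5), these indices contribute at most $1$ to $\mathbb E\sum_i\Delta_i$.

For the other case, $Z\le2+2\sum_ia_i(y_0)^2D_i$. By (C.1), $\int a_i(y)^2dy\le b^d\|\kappa\|_1/s$. Thus $\mathbb EZ=O(r^{2d+2}/s)\le s^{-2}$, and $\Pr(Z>s^{-4})\le s^2$. By (C.5), this event contributes at most $s^2(r+2)(2/s)\le1$.

Combining these bounds with (C.4) and (C.5), we obtain for all $n\le n_1$

$$\mathbb E\log V_{n-1}-\mathbb E\log V_n\le\frac{6\sqrt r\,\rho_n+2}{n}. \tag{C.7}$$

*Step 3: the variance is large at $n_0$.* Put $N=2n_0$ and $\Omega=r^{1/4}$. On the points $y_1/b,\dots,y_N/b$, let $S$ be the Gram matrix of the kernel whose spectral measure is uniform on $[-\Omega,\Omega]^d$. Comparing spectral densities gives $L\succeq e^{-d\sqrt r/2}S$.

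The square of this kernel integrates to $(\pi/\Omega)^d$. Hence

$$\mathbb E\|S-I\|_F^2\le N^2b^d(\pi/\Omega)^d=O(Nr^{-1/8}).$$

At most $4\|S-I\|_F^2$ eigenvalues of $S$ are below $1/2$, and every eigenvalue of $L+sI$ is at least $e^{-r}$. It follows that $\mathbb E\log\det(L+sI)\ge-O(Nr^{7/8})$.

The sequence $V_n$ is nonincreasing and at most $2$, so the chain rule for determinants gives

$$\mathbb E\log\det(L+sI)=\sum_{n<N}\mathbb E\log V_n\le n_0\log2+n_0\,\mathbb E\log V_{n_0}.$$

Hence $\mathbb E\log V_{n_0}\ge-r/4$ for large $r$.

*Step 4: the variance is small at $n_1$.* Divide the cube into $b^{-d}$ boxes of side $b$. Within a box, centered and rescaled coordinates satisfy $|u|^2\le d/4$, and

$$\kappa(u-u')=e^{-|u|^2/2}e^{-|u'|^2/2}\sum_{l\ge0}\frac{(u\cdot u')^l}{l!}.$$

The terms with $l<r$ form a kernel of rank at most $r^d$. The remainder is positive semidefinite, with diagonal at most $(d/4)^r/r!$. By Weyl's inequality, the Gram matrix $L_\square$ of the $N_\square$ points in a box satisfies

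$$\operatorname{tr}\big[L_\square(L_\square+sI)^{-1}\big]\le r^d+N_\square\frac{(ed/4)^r}{r!}.$$

The diagonal entry of this matrix at $y_0$ is $1-s/V_\square$, where $V_\square\ge V_{n_1}$ is the minimum computed using only the box of $y_0$. Summing over boxes and using exchangeability,

$$\mathbb E\big[1-s/V_{n_1}\big]\le\frac1r+\frac{(ed/4)^r}{r!}.$$

The right side tends to zero with $r$, and so does $\Pr(V_{n_1}>2s)$. Since $V_{n_1}\le2$, we get $\mathbb E\log V_{n_1}\le-3r/4$ for large $r$.

*Step 5: conclusion.* Sum (C.7) over $n_0<n\le n_1$. By Steps 3 and 4, the sum is at least $r/2$. Now fix $r$ and let $b\to0$. We have $\rho_n\le1/s$, and Lemma C.1 gives $\rho_n\to\rho(\tau,s)$ when $nb^d\to\tau$. Dominated convergence yields

$$\frac r2\le\int_{r^{1/8}}^{r^{d+1}}\big(6\sqrt r\,\rho(\tau,s)+2\big)\frac{d\tau}\tau .$$

The range of integration has logarithmic length at most $(d+1)\log r$, which proves the lemma. ∎

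**Proof of Theorem 5.3.** By Lemma C.2 there are arbitrarily large $\tau$, each with some $s_0<1$, such that $\rho(s_0)>1$. By (C.2), $\rho(s_0)>\alpha(s_0)$.

We may assume $c=\tau\|\kappa\|_1\ge9$. Put $s_1=2\sqrt c$. On $[s_0,s_1]$, (C.2) gives

$$\beta\ge\frac c{(1+\sqrt c)^2}\ge\frac9{16}.$$

Hence $\alpha(s_1)\ge\beta(s_1)^2>1/4\ge\rho(s_1)$.

By Lemma C.1, with probability tending to one, the continuous function $\|A\|_F^2-\|A^T\mathbf 1\|^2$ is positive at $s_0$ and negative at $s_1$. It therefore has a root, and the smallest root is a measurable choice. The lower bound on $\beta$, together with $\beta^2\le\alpha\le\beta\le1$, gives the estimates for $\hat\alpha$ and $\hat\beta$. ∎

## D. Supporting Proofs for Section 5.3

**Proof of Theorem 5.4.** Identify $\mathcal Y$ with the Borel set $\iota(\mathcal Y)$. The function $F$ is bounded and strictly increasing, and $\ell_\star$ is the covariance of Brownian motion at time $F(y)$. Thus $L$ is almost surely invertible. Between adjacent sample points $u<v$, the only nonzero weights are

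$$\frac{F(v)-F(y)}{F(v)-F(u)}\qquad\text{and}\qquad\frac{F(y)-F(u)}{F(v)-F(u)} .$$

Outside the sample range there is a single weight in $(0,1]$.

*The weights approach a matching.* Between any two dyadic rationals of the same level lies one of lower level. So $(u,v]$ contains a unique dyadic rational of least level, say level $J$. The other jumps of $F$ in $(u,v]$ sum to at most

$$\sum_{l>J}2^{l-1}2^{-l^2}\le2^{-J}\,2^{-J^2}.$$

One of the two weights is therefore at least $1-2^{-J}$. Let $i(j)$ be the index of the largest weight at $\tilde y_j$, and put

$$\delta_n=\mathbb E\|a(\tilde y_1)-e_{i(1)}\|_1,$$

where $e_i$ is the $i$-th coordinate vector.

Suppose first that $P=Q$. Among $n+1$ ordered points, at most two have a given dyadic rational in the half-open interval between their own neighbors. By exchangeability, $\Pr(J=l)\le2^l/n$. Hence

$$\delta_n\le\frac4n+2\sum_{l\ge1}2^{-l}\min(1,2^l/n)=O\Big(\frac{\log(2n)}n\Big).$$

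As in Lemma B.1, it follows that $\delta_n\to0$ whenever $P\ll Q$, and that $\delta_n=O(Bn^{-1/2})$ if $dP/dQ\le B$.

*The operators converge.* Both $\hat\mu(\tilde y_j)$ and $\phi(x_{i(j)})$ have norm at most one. So, up to errors of mean $O(\delta_n)$, the quantities $\Phi M\Phi^T$ and $\Phi w(g)$ equal

$$\frac1m\sum_j\phi(x_{i(j)})\otimes\phi(x_{i(j)})\qquad\text{and}\qquad\frac1m\sum_jg(\tilde y_j)\phi(x_{i(j)}).$$

Let $|g|\le1$. Given the design, each of these has variance at most $m^{-2}\#\{(j,j'):i(j)=i(j')\}$. The expectation of this bound is at most $1/m+\Pr(i(1)=i(2))$.

Their conditional means are the averages of $\Gamma(y_{i(j)})$ and $g(\tilde y_j)\mu(y_{i(j)})$. Lemma B.1 controls the collision probability and the cost of replacing $y_{i(j)}$ by $\tilde y_j$. After this replacement we have iid averages, which are within $m^{-1/2}$ in mean of $C_{XX}$ and $C_{XY}g$. Consequently

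$$\mathbb E\|\Phi M\Phi^T-C_{XX}\|_{HS}+\mathbb E\|\Phi w(g)-C_{XY}g\|\to0 .$$

Under the additional assumptions, the bounds in Lemma B.1 show that this sum is $O(m^{-1/2}+Bn^{-1/2}+BHn^{-\nu})$.

*The estimator converges.* We have

$$\bar f-f_\epsilon=(\Phi M\Phi^T+\epsilon I)^{-1}\big[\Phi w(g)-C_{XY}g+(C_{XX}-\Phi M\Phi^T)f_\epsilon\big].$$

Comparing the loss of $f_\epsilon$ with that of zero gives $\|f_\epsilon\|_k\le\epsilon^{-1/2}$. Both assertions follow. ∎
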